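# The Sample-Size Threshold for the Missing Mass under an Entropy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Among distributions of entropy at most $h$, a nearly uniform one maximizes the expected missing mass of a single observation. We ask for which sample sizes $t$ it remains the worst case. For every $h\ge\ln4$ we show that there is a single threshold $\tau(h)$. The threshold grows like $e^h/h$, and we determine it up to an additive $o(1)$. At the threshold, a heavy atom of mass about $2/h^2$ appears discontinuously. The threshold is not monotone, since it contains a term that oscillates with the fractional part of $e^h$. As a result, when $t$ is fixed and the entropy grows, the heavy atom disappears and returns $(\kappa+o(1))\ln t$ times, where $\kappa=0.0809\ldots$ is an explicit constant.

**Keywords:** missing mass; entropy; extremal distribution; threshold

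## 1. Introduction

Let $\mathbf p=(p_1,p_2,\ldots)$ be a probability distribution on $\mathbb N$. We call its non-zero entries *atoms*, and identify distributions that have the same atoms up to order. The *missing mass* $U_t$, whose study goes back to Good [1], is the probability of the set of points not seen in $t$ independent draws. Its expectation is

$$\mathbb E_{\mathbf p}U_t=\sum_i p_i(1-p_i)^t .$$

We use this formula for all real $t\ge1$.

For distributions on $n$ points, Berend and Kontorovich [2] found a threshold $n+(1+o(1))\sqrt{2n}$ for the sample size. Below it, the uniform distribution maximizes $\mathbb EU_t$. Above it, the maximum is attained by one heavy atom and $n-1$ equal light ones.

Berend, Kontorovich and Zagdanski [3] replaced the bound on the support by a bound on the entropy $H(\mathbf p)=\sum_ip_i\ln(1/p_i)$, and studied

$$M(t,h)=\max\{\mathbb E_{\mathbf p}U_t:\ H(\mathbf p)\le h\}.$$

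We call a distribution attaining $M(t,h)$ a *maximizer*. They proved that maximizers exist and have at most four atom sizes, and they treated the two ends of the range of $t$:

1. For fixed $h$ and $t\to\infty$, we have $M(t,h)\sim h/\ln t$. The lower bound comes from one heavy atom and many light ones.
2. For $t=1$, we have $M(1,h)\le1-e^{-h}$. The maximizer has the opposite shape, with at most one light atom and all other atoms equal.

To describe the latter, put $n=\lfloor e^h\rfloor$. There is a unique $\theta=\theta(h)\in[0,1)$ for which

$$\mathbf q^h=(\underbrace{q,\ldots,q}_{n},\theta q),\qquad q=\frac1{n+\theta},$$

has entropy $h$. We call $\mathbf q^h$ the *flat* distribution. Its optimality for $t=1$ also follows from the work of Harremoës and Topsøe [4] on the index of coincidence. Berry and Sanders [5] extended that work to sums $\sum_if(p_i)$, under a condition which here requires $f'$ to be concave in $\ln x$. For $f(x)=x(1-x)^t$, this condition fails whenever $t>1$.

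We study the passage between these two ends. *For which $t$ is the flat distribution still the worst case? Once the entropy is large enough for it to be the worst case, does it stay so as the entropy grows further?* The first question has a threshold answer, as in [2]. The answer to the second is negative, and we count asymptotically how often the flat distribution loses its optimality.

Heavy atoms also arise in related settings. Arenaza et al. [6] describe their continuous emergence in a *random* distribution of given entropy. The abrupt appearance found here is closer in spirit to droplet formation [7]. We use neither result.

## 2. Main Results

Our first result is non-asymptotic. It holds whenever the entropy bound is at least two bits.

**Theorem 1.** *For every $h\ge\ln4$ there exists $\tau(h)\in[1,n+1)$ such that $\mathbf q^h$ is a maximizer if and only if $t\le\tau(h)$. For $t<\tau(h)$ it is the only maximizer.*

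Thus $M(t,h)=nq(1-q)^t+\theta q(1-\theta q)^t$ precisely when $t\le\tau(h)$.

The flat distribution competes with *spiked* distributions, which consist of one atom $y$ and $k$ equal atoms $x<y$. If such a distribution has entropy $h$, then

$$x=x(y)=e^{-h-w(y)},\qquad w(y)=\frac{y(h+\ln y)}{1-y}.$$

Define

$$\rho(y)=\ln\frac{1-x(y)}{1-e^{-h}},\qquad T(y)=\frac{-\ln(1-y)}{\rho(y)},\qquad \sigma(h)=\min_{e^{-h}<y<1}T(y).$$

In words, $T(y)$ is the sample size at which the contribution $(1-y)(1-x(y))^t$ of the light atoms reaches $(1-e^{-h})^t$. The minimum exists because $T$ tends to infinity at both ends of the interval. Finally, put

$$\psi(\theta)=\theta(\theta-1-\ln\theta),\qquad\psi(0)=0 .$$

**Theorem 2.** *As $h\to\infty$,*

$$\tau(h)=\sigma(h)-\tfrac12\psi(\theta(h))+o(1),\qquad \sigma(h)=\frac{e^h}{h-2\ln h-1+\ln2+o(1)} .$$

**Remark 1.** The entropy equation $h=\ln(1/q)+q\theta\ln(1/\theta)$ gives $e^h-n=\theta-\theta\ln\theta+O(1/n)$. Hence the term $\psi(\theta(h))$ is asymptotically periodic in $e^h$.

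Next we describe the maximum and the maximizers near the threshold.

**Theorem 3.** *Let $h\to\infty$ and $t=\sigma(h)+O(1)$.*

*(i) We have*

$$M(t,h)=(1-e^{-h})^t+\frac{\max\{-\psi(\theta),\,2(t-\sigma(h))\}+o(1)}{he^h}.$$

*(ii) Every maximizer other than $\mathbf q^h$ is spiked, with*

$$y=\frac{2+o(1)}{h^2},\qquad k=e^h\Big(1+\frac{2+o(1)}h\Big).$$

*(iii) At $t=\tau(h)$ there are both a flat and a spiked maximizer.*

The largest atom therefore jumps from about $e^{-h}$ to about $2/h^2$. We can also say how far the bound $M(1,h)\le1-e^{-h}$ of [3] extends.

**Corollary 1.** *Fix $\eta>0$ and let $h$ be sufficiently large. The inequality $M(t,h)\le(1-e^{-h})^t$ holds for all $1\le t\le\sigma(h)-\eta$, and fails for all $t\ge\sigma(h)+\eta$.*

Now fix the sample size, which may be taken to be an integer, and vary the entropy. Let

$$E_t=\{h\ge\ln4:\ \mathbf q^h\text{ is not a maximizer}\}.$$

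If $\tau$ were increasing, $E_t$ would be an interval. Let $\theta_*=0.2031\ldots$ be the root of $\ln\theta=2(\theta-1)$ in $(0,1)$. This is the maximum point of $\psi$ on $[0,1]$. Put

$$\kappa=\tfrac12\psi(\theta_*)=\tfrac12\theta_*(1-\theta_*)=0.0809\ldots$$

**Theorem 4.** *As $t\to\infty$, the set $E_t$ has $(\kappa+o(1))\ln t$ connected components. Apart from $\ln4$, their endpoints lie in an interval of length $(\kappa+o(1))/t$, located at $h=\ln t+\ln\ln t+o(1)$.*

**Remark 2.** The proof exhibits $(\kappa+o(1))\ln t$ consecutive integers $n\sim t\ln t$ with the following property. At $h=\ln n$ and at $h=\ln(n+1)$, the only maximizer is uniform. On an interval of entropies between them, every maximizer has an atom of mass $(2+o(1))/\ln^2t$.

## 3. Proofs

Throughout, $f(x)=x(1-x)^t$ and

$$m(x)=-xf''(x)=tx(1-x)^{t-2}\big(2-(t+1)x\big).$$

Differentiation gives

$$m'(x)=t(1-x)^{t-3}\big(2-4tx+t(t+1)x^2\big).\tag{1}$$

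Theorem 1 requires three lemmas. The first adapts the compactness and Lagrange multiplier arguments of [2,3] to real $t$.

**Lemma 1.** *Let $h>0$ and $t\ge1$. Maximizers exist and have entropy $h$. If $t_j\to t$, then any sequence of maximizers for $t_j$ has a subsequence converging in $\ell_1$ to a maximizer for $t$.*

*If a maximizer $\mathbf p$ is not uniform, then there are $\lambda\ge0$ and $\mu$ such that $g(x)=f(x)+\lambda x\ln x-\mu x$ satisfies $g'(p_i)=0$ at every atom. Moreover,*

$$\sum_i g''(p_i)v_i^2\le0\tag{2}$$

*for every finitely supported vector $v$, indexed by the atoms, with $\sum v_i=\sum v_i\ln p_i=0$.*

**Proof of Lemma 1.** The non-increasing probability vectors of entropy at most $h$ form a compact subset of $\ell_1$ [3, Lemma 1], and $\mathbb E_{\mathbf p}U_t$ is jointly continuous in $(\mathbf p,t)$. This gives existence and the assertion on subsequences. Splitting a small piece off an atom strictly increases $\mathbb EU_t$, so a maximizer has entropy $h$.

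Fix two atoms of different sizes, and vary any finite set of atoms containing them. The gradients of the mass and entropy constraints are linearly independent, so the first- and second-order Karush–Kuhn–Tucker conditions hold. The two fixed atoms determine $\lambda$ and $\mu$, which are therefore the same for all such sets. □

Note that $g''(x)=(\lambda-m(x))/x$. Applying (2) to two equal atoms, with $v=(1,-1)$, shows that *a size $x$ with $g''(x)>0$ occurs only once.*

**Lemma 2.** *Let $\mathbf p$ be a maximizer.*

*(i) If $t=1$, or if all atoms are at most $1/(2t)$, then $\mathbf p=\mathbf q^h$.*

*(ii) If $\mathbf p$ has exactly two atom sizes, then one of them occurs only once.*

*(iii) If $\mathbf p$ has more than two atom sizes, then it consists of one atom $a$, $k$ atoms $b$ and one atom $c$, where $a<b<c$ and $k<\max\{4,t-1\}$.*

**Proof of Lemma 2.** A uniform distribution of entropy $h$ equals $\mathbf q^h$, so assume that $\mathbf p$ is not uniform.

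(i) This is a local form of the criterion in [5]. By (1), $m$ is strictly increasing on an interval containing all the atoms. There $g''$ vanishes at most once, passing from positive to negative. Hence there are exactly two sizes, and $g''$ is positive at the smaller one. That size occurs once, so $\mathbf p=\mathbf q^h$.

(ii) Put $\beta=\max\{t-2,0\}$ and $\chi(x)=g''(x)(1-x)^{-\beta}$. The function $\chi$ is convex on $(0,1)$, and strictly convex if $\lambda>0$. Indeed, for $t\ge2$ it is the sum of $\lambda x^{-1}(1-x)^{-\beta}$ and an affine function. For $1\le t\le2$ it equals $\lambda/x+f''(x)$, and

$$f^{(4)}(x)=t(t-1)(t-2)(1-x)^{t-4}\big((t+1)x-4\big)\ge0 .$$

Between the two sizes, $g''$ has integral zero and does not vanish identically. Thus $\chi$ is positive somewhere between them. By convexity it is positive at one of them, and that size occurs once.

(iii) Since $f''$ has at most one zero in $(0,1)$, the function $f'$ takes no value three times. Hence $\lambda>0$. By strict convexity of $\chi$ and Rolle's theorem, there are exactly three sizes $a<b<c$, and $g''(a),g''(c)>0>g''(b)$. In particular, $a$ and $c$ occur once each.

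Suppose that the multiplicity $k$ of $b$ satisfies $k\ge4$ and $k\ge t-1$. Put

$$A=\ln\frac ba,\qquad C=\ln\frac cb,\qquad J_a=\frac{g''(a)}{|g''(b)|},\qquad J_c=\frac{g''(c)}{|g''(b)|}.$$

In (2), let $v$ equal $C$ at $a$, $A$ at $c$, and $-(A+C)/k$ at each copy of $b$. This gives

$$C^2J_a+A^2J_c\le\frac{(A+C)^2}{k}.\tag{3}$$

If $t\le2$, then $g''$ is convex and has integral zero on both $[a,b]$ and $[b,c]$. Hence $J_a,J_c\ge1$, contradicting (3). Assume from now on that $t>2$.

We first bound $J_a$. Since $m(b)>\lambda>0$, the function $m$ is positive on $(0,b]$. On this interval $\ln m$ is concave in $\ln x$, and $m(x)/x$ decreases. The equation $\int_a^bg''=0$ says that $\lambda$ is the average of $m$ over $[a,b]$ with respect to $dx/x$. Jensen's inequality and the concavity of $\ln m$ give $\lambda\ge\sqrt{m(a)m(b)}$. Therefore

$$J_a=\frac ba\cdot\frac{\lambda-m(a)}{m(b)-\lambda}\ge\frac ba\sqrt{\frac{m(a)}{m(b)}}\ge e^{A/2}.$$

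Also, $2e^{A/4}-1-A>(1-A/4)^2\ge0$. If $C\ge1$, it follows that $C\sqrt{J_a}>(A+C)/2$, contradicting (3). Thus $c<eb$.

We now bound $J_c$. On $[b,c]$, the function $\chi$ lies below its chord. The chord increases, while $(1-x)^\beta$ decreases. By Chebyshev's integral inequality,

$$0=\int_b^c\chi(x)(1-x)^\beta dx\le\frac{\chi(b)+\chi(c)}2\int_b^c(1-x)^\beta dx ,$$

so that $\chi(c)\ge|\chi(b)|$. Using $1-c>kb$ and $\beta\le k-1$, we obtain

$$\frac1{J_c}\le\Big(\frac{1-b}{1-c}\Big)^\beta\le\Big(1+\frac{e-1}k\Big)^{k-1}<k-1 .$$

For the last inequality, the power is less than $2.93$, $3.27$ and $3.53$ for $k=4,5,6$, respectively, and is always less than $e^{e-1}<6$.

Hence $1/J_a+1/J_c<k$. The Cauchy–Schwarz inequality now gives $(A+C)^2<k(C^2J_a+A^2J_c)$, contradicting (3). □

**Lemma 3.** *If $h\ge\ln4$ and $t\ge1/q$, then $\mathbf q^h$ is not a maximizer.*

**Proof of Lemma 3.** Replace four atoms $q$ by one atom $2q$ and four atoms $q/2$. As in Meshalkin's example [8], this preserves both mass and entropy. With $r=q/(1-q)\le1/3$, the change in $\mathbb EU_t$ is $2q(1-q)^t(F(t)-2)$, where

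$$F(t)=(1-r)^t+(1+r/2)^t .$$

Since $F$ is convex and $F(0)=2$, it suffices to prove that $F(t)>2$ at $t=1/q=1+1/r$. Denote the two summands at this point by $X$ and $Y$. We have

$$\ln X=-1-\sum_{j\ge1}\Big(\frac1j+\frac1{j+1}\Big)r^j\ge-1-2r,$$

because the middle expression is concave in $r$ and the inequality holds at $r=0$ and $r=1/3$. Also,

$$\ln Y\ge(1+r)\Big(\frac12-\frac r8\Big)\ge\frac12+\frac r3 .$$

Thus $XY^6\ge e^2$. By the inequality of arithmetic and geometric means, $(X+Y)^7\ge7^7e^2/6^6>130>2^7$. □

**Proof of Theorem 1.** By Lemmas 1–3, the set of $t$ for which $\mathbf q^h$ is a maximizer is closed, contains $1$, and lies in $[1,1/q)$. Let $\tau$ be its largest element. Suppose that $1\le t<\tau$ and that $\mathbf p\ne\mathbf q^h$ is a maximizer for $t$. Put

$$D(s)=\frac{\mathbb E_{\mathbf p}U_s-\mathbb E_{\mathbf q^h}U_s}s .$$

Then $D(t)\ge0\ge D(\tau)$, and it suffices to derive a contradiction.

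Let $G(x)$ be the total mass of the atoms of $\mathbf p$ of size at most $x$, minus the same quantity for $\mathbf q^h$. This function is right-continuous and not identically zero. By Fubini's theorem,

$$D(s)=\int_0^1G(x)(1-x)^{s-1}dx,\qquad\int_0^1G(x)\frac{dx}x=H(\mathbf p)-H(\mathbf q^h)=0.\tag{4}$$

Write $\ell=\theta q$. The function $G$ is non-negative on $(0,\ell)$, non-decreasing on $[\ell,q)$, and non-positive on $[q,1]$. Put $W(x)=(1-x)^{\tau-t}$.

*Case 1: $G$ does not take both signs on $[\ell,q)$.* For some $\xi\in\{\ell,q\}$, we have $G\ge0$ to the left of $\xi$ and $G\le0$ to its right. Hence

$$D(\tau)-W(\xi)D(t)=\int_0^1G(x)(1-x)^{t-1}\big(W(x)-W(\xi)\big)dx>0,$$

a contradiction.

In the remaining cases $\ell>0$, and $\mathbf p$ has an atom $b\in(\ell,q)$ such that $G<0$ on $[\ell,b)$ and $G\ge0$ on $[b,q)$.

*Case 2: $\mathbf p$ has no atom smaller than $\ell$.* Then $G\le0$ outside $[b,q)$. Let $Z(x)=x(1-x)^{t-1}$. Since $q<1/\tau$, both $Z$ and $ZW$ are strictly increasing on $[0,q]$. Since $W$ decreases,

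$$\alpha=\frac{Z(q)W(q)-Z(b)W(b)}{Z(q)-Z(b)}\in(0,W(q)).$$

The function $\Phi=Z\cdot(W-\alpha)$ takes the same value $d>0$ at $b$ and at $q$. It is non-positive where $W\le\alpha$, and strictly log-concave on the interval where $W>\alpha$. To see the latter, note that $Z$ is log-concave and that, for $r>0$ and $z^r>\alpha$,

$$\frac{d^2}{dz^2}\ln(z^r-\alpha)=-\frac{rz^{r-2}(z^r-\alpha+r\alpha)}{(z^r-\alpha)^2}<0 .$$

Thus $\Phi-d$ is positive on $(b,q)$ and negative outside $[b,q]$. By (4),

$$D(\tau)-\alpha D(t)=\int_0^1G(x)\big(\Phi(x)-d\big)\frac{dx}x>0,$$

again a contradiction.

*Case 3: $\mathbf p$ has an atom $a<\ell$.* By Lemma 2, $\mathbf p$ has finite support. It has an atom $c>q$, since otherwise it would be majorized by $\mathbf q^h$ and have strictly larger entropy. Hence $\mathbf p$ has the form in Lemma 2(iii).

If $k\le n-1$, then

$$H(\mathbf p)\le H\Big(a,\frac{1-a}n,\ldots,\frac{1-a}n\Big)<h,$$

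because the middle expression is strictly increasing in $a\in[0,1/(n+1)]$ and equals $h$ at $a=\ell$. Therefore $k\ge n\ge4$ and $t<1/q<k+1$. This contradicts Lemma 2(iii). □

We turn to the asymptotic results. Write

$$N=e^h,\qquad\varepsilon=\frac1{Nh},\qquad\sigma=\sigma(h),\qquad\varphi(u)=(1-e^{-u})^t .$$

The function $\varphi$ is concave on $[\ln t,\infty)$. All estimates are for $h\to\infty$, uniformly for $t-\sigma$ in any fixed bounded set.

**Lemma 4.** *We have $N/\sigma=h-2\ln h-1+\ln2+o(1)$. If $N/T(y)\ge N/\sigma-o(1)$, then $y\sim2/h^2$. As a function of large $N$, $\sigma$ is locally Lipschitz, with derivative $(1+o(1))/h$ almost everywhere.*

**Proof of Lemma 4.** Let $R(y)=(1-e^{-w(y)})/(-\ln(1-y))$. The inequalities $1-e^{-w}\le2w/(2+w)$ and $w\le hy/(1-y)$ give

$$R(y)\le\frac{2h}{2+(h-2)y}\le h.\tag{5}$$

We have $\rho=\ln(1+\gamma)$, where $\gamma=(1-e^{-w})/(N-1)$. Hence $N/T(y)=R(y)+O(h/N)$ uniformly in $y$.

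For $y\ge h^{-5/3}$, (5) gives $R(y)\le h-(\frac12-o(1))h^{1/3}$. For $y\le h^{-5/3}$ we have $w=O(h^{-2/3})$. Writing $\zeta=h^2y$, we obtain, uniformly in this range,

$$R(y)=(h+\ln y)\Big(1-\frac w2+O(w^2+y)\Big)=h-2\ln h+\ln\zeta-\frac\zeta2+o(1).$$

The function $\ln\zeta-\zeta/2$ has its unique maximum at $\zeta=2$, and tends to $-\infty$ at $0$ and at $\infty$. This proves the first two assertions.

For fixed $y\ge h^{-3}$,

$$\partial_h\ln\gamma=\frac{y}{(1-y)(e^w-1)}-\frac N{N-1}=-1+O(1/h),$$

since the first term lies between $0$ and $1/(h+\ln y)$. Thus $\partial_h\ln T(y)=1+O(1/h)$. Locally in $h$, the function $\ln\sigma$ is the minimum of a family of such functions, so its difference quotients are also $1+O(1/h)$. Since $\sigma/N\sim1/h$, the last assertion follows. □

In particular, if $t=\sigma+O(1)$, then $t\sim N/h$, $\varphi(h)\to1$ and $\varphi'(h)\sim1/h$.

**Lemma 5.** *Let $t=\sigma+O(1)$.*

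*(i) $\mathbb E_{\mathbf q^h}U_t=\varphi(h)-(\psi(\theta)+o(1))\varepsilon$.*

*(ii) Some spiked distribution of entropy $h$ satisfies $\mathbb EU_t\ge\varphi(h)+(2(t-\sigma)+o(1))\varepsilon$.*

*(iii) Every maximizer $\mathbf p\ne\mathbf q^h$ is spiked, has $y\sim2/h^2$, and satisfies $\mathbb E_{\mathbf p}U_t\le\varphi(h)+(2(t-\sigma)+o(1))\varepsilon$.*

**Proof of Lemma 5.** (i) Since $h-\ln(1/q)=q\theta\ln(1/\theta)$, the mean value theorem gives

$$\varphi(h)-(1-q)^t=(1+o(1))\,\varepsilon\,\theta\ln(1/\theta).$$

Similarly,

$$\mathbb E_{\mathbf q^h}U_t-(1-q)^t=\theta q\big[(1-\theta q)^t-(1-q)^t\big]=(1+o(1))\,\varepsilon\,\theta(1-\theta).$$

Subtracting the first equation from the second proves (i).

(ii) Put $\Lambda(y)=t\rho(y)+\ln(1-y)=\rho(y)(t-T(y))$. A spiked distribution of entropy $h$ has

$$\mathbb EU_t=(1-y)\varphi(h+w(y))+f(y)=\varphi(h)e^{\Lambda(y)}+f(y).\tag{6}$$

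Such a distribution exists whenever $k(y)=N(1-y)e^{w(y)}$ is an integer. Uniformly for $1\le h^2y\le3$,

$$w\sim hy,\qquad w'\sim h,\qquad\rho\sim\frac{hy}N,\qquad\rho'\sim\frac hN,\qquad k'\sim\frac1\varepsilon .$$

In particular, $\Lambda'=t\rho'-1/(1-y)=o(1)$ in this range.

Let $y_*$ minimize $T$. By Lemma 4, $y_*\sim2/h^2$, so $\rho(y_*)\sim2\varepsilon$. Choose $y$ within $2\varepsilon$ of $y_*$ such that $k(y)$ is an integer. Then

$$\Lambda(y)=\Lambda(y_*)+o(\varepsilon)=(2(t-\sigma)+o(1))\varepsilon,\tag{7}$$

and (6) gives (ii).

(iii) A distribution of entropy $h$ has at least $N$ atoms, while $t=o(N)$. By Lemma 2, $\mathbf p$ therefore has exactly two sizes, one of which occurs once. Since $\mathbf p\ne\mathbf q^h$, it is spiked, and Lemma 2(i) gives $y>1/(2t)$. By part (i),

$$\mathbb E_{\mathbf p}U_t\ge\varphi(h)-O(\varepsilon).\tag{8}$$

Suppose that $y\le N^{-3/4}$. Substituting $\varphi(h+w)\le\varphi(h)+\varphi'(h)w$ in (6) yields

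$$\begin{aligned}\mathbb E_{\mathbf p}U_t&\le\varphi(h)-y\big[\varphi(h)-\varphi'(h)(h+\ln y)-(1-y)^t\big]\\&\le\varphi(h)-y\big[\tfrac34-e^{-1/2}-o(1)\big]\le\varphi(h)-\frac1{20t}.\end{aligned}$$

This contradicts (8), since $1/t\sim h^2\varepsilon$.

Thus $y>N^{-3/4}$, and $f(y)\le\exp(-tN^{-3/4})=o(\varepsilon)$. By (6) and (8), $\Lambda(y)\ge-O(\varepsilon)$. Dividing by $-\ln(1-y)>N^{-3/4}$, we get $t/T(y)\ge1-O(N^{-1/4})$. Hence $N/T(y)\ge N/\sigma-o(1)$, and Lemma 4 gives $y\sim2/h^2$. Finally,

$$\Lambda(y)\le\rho(y)(t-\sigma)=(2(t-\sigma)+o(1))\varepsilon,$$

and (6) completes the proof. □

**Proof of Theorem 2.** Fix $\eta>0$ and put $t_\pm=\sigma-\psi(\theta)/2\pm\eta$. For large $h$, parts (i) and (ii) of Lemma 5 show that $\mathbf q^h$ is not a maximizer at $t_+$. Parts (i) and (iii) show that no other distribution is a maximizer at $t_-$. By Theorem 1, $t_-\le\tau(h)<t_+$. The formula for $\sigma$ is in Lemma 4. □

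**Proof of Theorem 3.** Parts (i) and (ii) follow from Lemma 5, together with $k=N(1-y)e^{w(y)}$ and $w(y)\sim2/h$.

For (iii), fix a large $h$ and let $t_j\downarrow\tau(h)$. By (ii), the maximizers for $t_j$ eventually have an atom of mass at least $1/h^2$. By Lemma 1, so does some maximizer for $\tau(h)$. It differs from $\mathbf q^h$, and hence is spiked. □

**Proof of Corollary 1.** If $t\le\tau(h)$, then all atoms of $\mathbf q^h$ are smaller than $1/t$ by Lemma 3. Jensen's inequality for $\varphi$ gives $M(t,h)\le\varphi(h)$. If $\tau(h)<t\le\sigma-\eta$, the same bound follows from Theorem 2 and Lemma 5(iii).

At $t=\sigma+\eta$, the distribution chosen in (7) has $\Lambda(y)>0$. Since $\Lambda(y)$ increases with $t$, (6) shows that this distribution violates the bound for all larger $t$ as well. □

To count the components of $E_t$, we must rule out additional oscillations inside the intervals $I_n=[\ln n,\ln(n+1)]$.

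**Lemma 6.** *Let $n\to\infty$ and $t=\sigma(\ln n)+O(1)$. Then $E_t\cap I_n$ is a union of at most four intervals, each containing a point with $\theta(h)=\theta_*+o(1)$.*

**Proof of Lemma 6.** For real $k>n$ and $h\in I_n$, define $x<y$ by

$$kx+y=1,\qquad-kx\ln x-y\ln y=h .$$

Put $V(k,h)=kf(x)+f(y)$ and $Q(h)=\mathbb E_{\mathbf q^h}U_t$. Let $K$ be the set of integers $k$ occurring in spiked maximizers for some $h\in I_n$. By Theorem 3,

$$E_t\cap I_n=\bigcup_{k\in K}\{h\in I_n:\ V(k,h)>Q(h)\}.\tag{9}$$

We may assume that $K\neq\emptyset$. Differentiating the constraints gives

$$dy=\frac{x\,dk-dh}{\ln(y/x)},\qquad d\ln x=-\frac{dk}k-\frac{dy}{1-y}.\tag{10}$$

Thus $y$ increases with $k$, and for fixed $k\in K$ it changes by only $O(\varepsilon)$ across $I_n$. By Theorem 3(ii), throughout $[\min K,\max K]\times I_n$ we have

$$y\sim2/h^2,\qquad k\sim N,\qquad x\sim1/N,\qquad\ln(y/x)\sim h,\qquad tx\sim1/h .$$

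In this range, $f'(y)$ and $f''(y)$ are smaller in absolute value than any fixed power of $1/N$. From (10) we obtain

$$\partial_hV=\frac{f'(x)-f'(y)}{\ln(y/x)},\qquad\partial_kV=x\big[tx(1-x)^{t-1}-\partial_hV\big].\tag{11}$$

*The set $K$ has at most four elements.* By (11), $\partial_kV$ has the sign of

$$\Gamma=tx\ln(y/x)-1+(t+1)x+f'(y)(1-x)^{1-t}.$$

Regard $\Gamma$ as a function of $k$ and $N$. By (10),

$$\partial_k\ln x\sim-\frac1N,\qquad\partial_N\ln x=O(\varepsilon),\qquad\partial_k\ln y\sim\frac h{2N},\qquad\partial_N\ln y\sim-\frac h{2N}.$$

Consequently $\partial_k\Gamma\sim-1/(2N)$ and $\partial_N\Gamma\sim-1/(2N)$.

Suppose that $k_1,k_2\in K$ are optimal at $N_1,N_2\in[n,n+1]$, respectively, and that $k_2\ge k_1+4$. The mean value theorem gives $\xi_1\in(k_1,k_1+1)$ and $\xi_2\in(k_2-1,k_2)$ with

$$\Gamma(\xi_1,N_1)\le0\le\Gamma(\xi_2,N_2).$$

Since $\xi_2-\xi_1>2$ and $|N_2-N_1|\le1$, this contradicts the derivative estimates. Hence $|K|\le4$.

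*Each set in (9) is an interval.* By (10) and (11), $\partial_hV\sim1/h$ and $\partial_h^2V=O(1/h)$. For the flat distribution, $dq/d\theta=-q^2$ and $dh/d\theta=nq^2\ln(1/\theta)$, and

$$Q'(h)=\frac{f'(\theta q)-f'(q)}{\ln(1/\theta)}=\int_0^1m(q\theta^r)\,dr .$$

Uniformly for $s\in(0,q]$, we have $m(s)\sim2ts$ and $m'(s)\sim2t$. Using $\theta^{r-1}\ge1+(1-r)\ln(1/\theta)$, we get

$$\frac{d}{d\theta}Q'(h)=\int_0^1m'(q\theta^r)\,q\,\big(r\theta^{r-1}-q\theta^r\big)dr\ge(2-o(1))\,tq\Big(\frac12+\frac16\ln\frac1\theta\Big).$$

Thus $Q''\ge t/4$ in the interior of $I_n$. For each $k\in K$, the function $V(k,\cdot)-Q$ is therefore strictly concave, and its positivity set is an interval. If non-empty, this interval contains the maximum point of the function. Finally,

$$h\,\partial_h(V-Q)=1-\frac{2(1-\theta)}{\ln(1/\theta)}+o(1).$$

The main term is strictly decreasing in $\theta$ and vanishes at $\theta_*$. Hence the maximum point has $\theta=\theta_*+o(1)$. □

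**Proof of Theorem 4.** Put $L=\ln t$. By Lemma 4, $\sigma$ is eventually continuous and strictly increasing. The equation $\sigma(\ln N_t)=t$ therefore has a unique large solution, and $N_t\sim tL$. Put $z_n=(n-N_t)/L$. By Lemma 4 and Theorem 2, uniformly for $|z_n|\le1$ and $h\in I_n$,

$$\tau(h)-t=z_n-\tfrac12\psi(\theta(h))+o(1).\tag{12}$$

By Theorem 1, $h\in E_t$ exactly when $\tau(h)<t$. On $I_n$, the term $\psi/2$ ranges over $[0,\kappa]$ and vanishes at both endpoints. Fix a small $\eta>0$, let $t$ be large, and divide the integers $n\ge4$ into four groups.

1. If $z_n<-\eta$, then $I_n\subset E_t$. For $z_n\ge-1$ this follows from (12). For smaller $z_n$ it follows from Theorem 2 and the monotonicity of $\sigma$, together with $\tau(h)<e^h+1$ for bounded $h$. These intervals lie in a single component of $E_t$.

2. If $z_n>\kappa+\eta$, then $I_n\cap E_t=\emptyset$, by the same reasoning.

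3. If $\eta<z_n<\kappa-\eta$, then by (12) neither endpoint of $I_n$ belongs to $E_t$. On the other hand, for some $\delta=\delta(\eta)>0$, the whole subinterval on which $|\theta-\theta_*|\le\delta$ belongs to $E_t$. Every interval in Lemma 6 meets this subinterval. Hence $I_n$ contains exactly one component of $E_t$.

4. There remain at most $4\eta L+2$ values of $n$. By Lemma 6, each contributes at most four components.

The third group has $(\kappa-2\eta)L+O(1)$ members, so $E_t$ has $(\kappa+O(\eta))L+O(1)$ components. All their endpoints other than $\ln4$ satisfy

$$N_t-\eta L-1\le e^h\le N_t+(\kappa+\eta)L+1 .$$

Since $N_t\sim tL$ and $\eta$ is arbitrary, both assertions follow. □
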